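\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Coin-Toss Proof of Optimal Variance Reduction\\ in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VarDM}{\operatorname{Var}_{\mathrm{DM}}}
\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\Madj}{\mathcal{M}_{\mathrm{adj}}}
\newcommand{\real}{\mathbb{R}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{najmi}, which identifies the covariate adjustment of least asymptotic variance for any smooth comparison of treatment and control means. A coin toss merges the linearized responses of the two arms into one random variable. Up to a constant factor, the asymptotic variance is then the mean squared error of predicting that variable from the covariates, so the optimal adjustment and the cost of missing it can both be read off. The proof also shows that the minimum is attained in cases where the original optimality equation has no solution.
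\end{abstract}

\section{Framing}
\label{section:framing}
An experimental unit is a random tuple
\[
(X, Y(0), Y(1)),
\]
where $X$ holds the covariates and $Y(0), Y(1) \in \real^p$ are the responses under control and treatment. The responses have means $\mu_0$, $\mu_1$ and finite second moments. We observe an iid sample $T$ of $(X,Y(1))$ and an independent iid sample $C$ of $(X,Y(0))$.

An adjustment is built from a fixed measurable function $g$ with values in $\real^q$, such that $g(X)$ has mean $\mu_g$ and finite second moments. Write $\mean{Y}_1, \mean{G}_1$ for the averages of $Y(1), g(X)$ over $T$, and $\mean{Y}_0, \mean{G}_0$ for the averages of $Y(0), g(X)$ over $C$. The adjusted estimator $\Madj$ is a function of these four averages.

Theorem~3 of \citet{najmi} says which $g$ is best. We state and prove it in Section~\ref{section:general}, using none of the results of that paper. Earlier work is discussed in Section~\ref{section:comparison}.

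\section{Additive treatment effects}
The idea is easiest to see for a difference of scalar means. (The general proof does not depend on this section.) Take
\[
\Madj = (\mean{Y}_1 - \mean{G}_1) - (\mean{Y}_0 - \mean{G}_0),
\]
and let $A$, $B$, $U$ be the centered versions of $Y(1)$, $Y(0)$, $g(X)$. Toss an independent coin with odds $\frac{1}{|T|} : \frac{1}{|C|}$, and set $R=A$ on heads and $R=B$ on tails. Then
\[
\Var \Madj = \frac{\E(A-U)^2}{|T|} + \frac{\E(B-U)^2}{|C|}
= \left(\frac{1}{|T|} + \frac{1}{|C|}\right) \E(R-U)^2 .
\]
Two things are now visible:
\begin{itemize}
\item Choosing $g$ means \textbf{predicting $R$ from $X$}, so the best $U$ is $\E[R \mid X]$.
\item The coin selects each arm with probability equal to the \emph{other} arm's share of the sample. This is why the optimal adjustment weights the arms in reverse.
\end{itemize}

\section{Asymptotic variance}
\label{section:asymptotic}
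From now on $|T| = \lceil n\lambda_1 \rceil$ and $|C| = \lceil n\lambda_0 \rceil$, with $\lambda_1, \lambda_0 > 0$ fixed and $n \to \infty$. Put
\begin{equation}
\gamma = \frac{\lambda_1}{\lambda_1+\lambda_0}, \quad
\kappa = \frac{1}{\lambda_1} + \frac{1}{\lambda_0},
\quad\text{so that}\quad
\frac{1}{\lambda_1} = \kappa(1-\gamma), \quad
\frac{1}{\lambda_0} = \kappa\gamma .
\label{eq:weights}
\end{equation}
If, for some constant $\theta$, the sequence $\sqrt{n}(M_n - \theta)$ converges in distribution to a limit with mean zero and finite variance, that variance is the Delta Method variance $\VarDM\{M\}$.

We need only the usual two-sample Delta Method \citep[Chapter~3]{vaart}. Let $\mean{S}_1$, $\mean{S}_0$ be the averages over $T$, $C$ of square-integrable vectors $S_1$, $S_0$. If a real function $H$ is differentiable at $(\E S_1, \E S_0)$ with gradient $(d_1,d_0)$, then the following variance exists and
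\begin{equation}
\VarDM\{H(\mean{S}_1, \mean{S}_0)\}
= \frac{\Var(d_1^\top S_1)}{\lambda_1} + \frac{\Var(d_0^\top S_0)}{\lambda_0}.
\label{eq:delta}
\end{equation}
Indeed, $\mean{S}_w - \E S_w = O_P(n^{-1/2})$ for $w=0,1$, so the first order expansion of $H$ has remainder $o_P(n^{-1/2})$. Its linear term is a sum of two independent centered sample means, and the Central Limit Theorem applies to each.

\section{Generalization}
\label{section:general}
Let the estimand be $f(\mu_1,\mu_0)$ and the estimator be
\[
\Madj = h(\mean{Y}_1, \mean{Y}_0, \mean{G}_1, \mean{G}_0),
\]
where $f$ and $h$ are differentiable real functions with the cancellation property
\begin{equation}
h(a,b,c,c) = f(a,b). \label{eq:cancel}
\end{equation}
To include logarithms and ratios, we allow $f$ and $h$ to have open domains. We consider every $g$ for which $(\mu_1,\mu_0,\mu_g,\mu_g)$ lies in the domain of $h$. The sample means then fall outside that domain with probability tending to zero, and on that event we set $\Madj = 0$.

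Let $v_a, v_b \in \real^p$ be the gradients of $f$ in its two arguments at $(\mu_1,\mu_0)$. Let $v_g \in \real^q$ be the gradient of $h$ in its fourth argument at $(\mu_1,\mu_0,\mu_g,\mu_g)$. It depends on $g$ only through $\mu_g$. Finally, define
\[
s(x) = (1-\gamma)\, v_a^\top \E[Y(1) \mid X=x] - \gamma\, v_b^\top \E[Y(0) \mid X=x].
\]

\begin{theorem}
\label{theorem:main}
There is a constant $V^*$, not depending on $g$, $h$ or $q$, with the following properties.
\begin{enumerate}
\item[(i)] For every $g$, the variance $\VarDM\{\Madj\}$ exists and
\begin{equation}
\VarDM\{\Madj\} = V^* + \kappa \Var\bigl(v_g^\top g(X) - s(X)\bigr).
\label{eq:main}
\end{equation}
In particular, it is minimized by any $g^*$ that satisfies
\begin{equation}
v_{g^*}^\top g^*(x) = s(x). \label{eq:optimal}
\end{equation}
\item[(ii)] For every $g$ with $v_g \neq 0$, some $g^*$ with the same mean attains $V^*$. Using $g$ in place of this $g^*$ adds
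\[
\kappa \Var\bigl(v_g^\top (g(X) - g^*(X))\bigr)
\]
to the variance.
\item[(iii)] A scalar adjustment ($q=1$) suffices to attain $V^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:cancel} in $a$, $b$ and $c$ shows that the gradient of $h$ at $(\mu_1,\mu_0,\mu_g,\mu_g)$ is $(v_a, v_b, -v_g, v_g)$. Put
\[
A = v_a^\top (Y(1)-\mu_1), \qquad
B = -v_b^\top (Y(0)-\mu_0), \qquad
U = v_g^\top (g(X)-\mu_g).
\]
By an independent coin toss, let $R=A$ with probability $1-\gamma$ and $R=B$ with probability $\gamma$. Then
\begin{align*}
\VarDM\{\Madj\}
&= \frac{\E(A-U)^2}{\lambda_1} + \frac{\E(B-U)^2}{\lambda_0}
   \tag{by \eqref{eq:delta}} \\
&= \kappa\, \E(R-U)^2
   \tag{by \eqref{eq:weights}} \\
&= \kappa\, \E\bigl(R - \E[R \mid X]\bigr)^2 + \kappa\, \E\bigl(\E[R \mid X] - U\bigr)^2 .
\end{align*}
There is no cross term, because $\E[R \mid X] - U$ is a function of $X$ and $R - \E[R \mid X]$ has mean zero given $X$. The first term involves neither $g$ nor $h$; call it $V^*$. Since
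\[
\E[R \mid X] = (1-\gamma)\E[A \mid X] + \gamma\, \E[B \mid X] = s(X) - \E s(X),
\]
the second term is $\kappa \Var(v_g^\top g(X) - s(X))$. This proves (i).

For (ii), take
\begin{equation}
g^*(x) = \mu_g + \frac{v_g}{\|v_g\|^2}\bigl(s(x) - \E s(X)\bigr).
\label{eq:gstar}
\end{equation}
It is square-integrable with mean $\mu_g$, so $v_{g^*} = v_g$. As $v_g^\top g^* - s$ is constant, both claims follow from \eqref{eq:main}.

For (iii), take $h(a,b,c,d) = f(a,b) - c + d$ and $g = s$. Here $v_g = 1$, so \eqref{eq:optimal} holds.
\end{proof}

\subsection{Relation to the original statement}
Theorem~\ref{theorem:main} covers all the conclusions of Theorem~3 of \citet{najmi}: existence of the variance, the optimality equation, sufficiency of a scalar adjustment, and the penalty. A reader comparing the two should note the following.
\begin{itemize}
\item Finite second moments and independence of the arms are used in their proof. We have made them explicit in Section~\ref{section:framing}.
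\item Their statement prints the penalty without the factor $\kappa$. The last equation of their proof includes it, and that is the correct form.
\item They assume that the partial derivatives of $h$ are non-zero. We use only $v_g \neq 0$, and only in (ii). By (ii), any $h$ with $q=1$ that meets their assumptions would serve in (iii).
\item Equation~\eqref{eq:optimal} is implicit, since $v_{g^*}$ depends on the mean of $g^*$. Their Section~4.1 observes that it can be unsolvable, and treats this as a constraint on $h$. By \eqref{eq:main}, the equation need only hold up to an additive constant, and \eqref{eq:gstar} always arranges this. No constraint on $h$ beyond $v_g \neq 0$ is required.
\end{itemize}

\section{Application: ratio metrics}
The last point settles the failure case in Section~5.4 of \citet{najmi}. There the response in arm $w$ is a pair $(Y(w), Z(w))$ of scalars with positive means, and
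\[
\Madj = \log \frac{\mean{Y}_1}{\mean{Z}_1} - \log \frac{\mean{Y}_0}{\mean{Z}_0}
- \log \mean{G}_1 + \log \mean{G}_0 .
\]
Differentiating gives $v_g = 1/\mu_g$ and
\begin{align*}
s(x) &= (1-\gamma)\, \E\left[\frac{Y(1)}{\E Y(1)} - \frac{Z(1)}{\E Z(1)} \,\middle|\, X=x\right] \\
&\quad + \gamma\, \E\left[\frac{Y(0)}{\E Y(0)} - \frac{Z(0)}{\E Z(0)} \,\middle|\, X=x\right].
\end{align*}
The left side of \eqref{eq:optimal} has mean $1$ and the right side has mean $0$, so there is indeed no solution. However, \eqref{eq:gstar} with $\mu_g = 1$ gives
\[
g^*(x) = 1 + s(x),
\]
which attains $V^*$. Negative values of $g^*$ do no harm asymptotically: only its sample means enter the logarithms, and they converge in probability to $1$.

\section{Comparison with other proofs}
\label{section:comparison}
Our linearization is the standard one, and is the same as that of \citet{najmi}. The proofs differ in how they minimize the resulting sum of two variances.

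\citet{najmi} do this in their Lemma~1. They apply the law of total variance in each arm, introduce a two-point variable whose values are the two centered conditional means, decompose its conditional squared error, compute its conditional variance, and reassemble the pieces. Our coin is adapted from that two-point variable. The change is to toss it on the responses themselves, before any conditioning. The decompositions within each arm, the variance computation and the reassembly are then unnecessary, because all the terms they track are contained in the single residual $R - \E[R \mid X]$.

The established short argument is by projection \citep{robins, tsiatis, zhang2008}. With $W$ a Bernoulli treatment indicator, one forms an inverse-probability-weighted influence function and projects it onto the space of variables $(W-\gamma)b(X)$. In that framework, \citet[Proposition~1]{zhang2024} states the counterpart of \eqref{eq:main} for additive adjustment of a contrast $t(\mu_1) - t(\mu_0)$, so the form of the identity is known. This route must identify the projection onto that space, verify its orthogonality, and evaluate it on the influence function. After the coin toss, the only projection needed is conditional expectation itself. The semiparametric theory also gives efficiency among all regular estimators, which is not part of the theorem considered here.

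Another short route is to complete the square. For additive effects in a finite population, \citet{wu} express the variance through the error in predicting $(1-\gamma)Y(1) + \gamma Y(0)$. The corresponding step in our setting is the identity
\[
(1-\gamma)(A-U)^2 + \gamma(B-U)^2
= \bigl((1-\gamma)A + \gamma B - U\bigr)^2 + \gamma(1-\gamma)(A-B)^2,
\]
after which one must still condition on $X$. Our proof keeps that last step and does without the identity. Nor does it need the optimum in advance, as one does when checking directly that the cross terms of the two arms cancel.

The closest idea outside \citet{najmi} is to fit the adjustment by a weighted least squares criterion that targets the variance \citep{rubin2008, rubin2011}. The ``tyranny of the minority'' regression of \citet{lin} gives weight $(1-\gamma)/\gamma$ to treated units and $\gamma/(1-\gamma)$ to controls, and weights in the same ratio appear as a modeling option in Section~6.1 of \citet{najmi}. They convert the arm proportions $\gamma : (1-\gamma)$ into the odds of our coin. Thus neither the reversed weights nor the link between variance and prediction is new. The contribution here is to realize those weights as the law of one linearized response, which reduces the general theorem to a three-line calculation, and to supply the minimizer \eqref{eq:gstar} for every $h$ with $v_g \neq 0$.

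\end{document}
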